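\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp optimality of mean-shift least squares model averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of adding a common constant to an average of $M$ nested least squares fits.
\cite{mt} proposed this mean-shift Mallows model average (MSA), and stated its asymptotic optimality when the largest candidate risk, $\bar R_n$, is negligible against the square of the oracle risk, $\xi_n$.
We show that the square can be replaced by the cube, and that no estimator improves on the cube.
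More precisely, under four error moments, the risk of MSA exceeds $\xi_n$ by at most a constant times $\min\{M,\bar R_n^{1/3},(\bar R_n\xi_n)^{1/4}\}$, and this is the minimax rate in all three regimes.
An example is presented, at the threshold, where MSA has more than twice the loss of the Mallows average without the constant.

\bigskip
\noindent{\em Keywords}: Model averaging, Mallows criterion, oracle inequality, minimax rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A rule for choosing averaging weights is asymptotically optimal if its loss is equivalent to the loss at the best weights.
\cite{hansen} established this property for Mallows model averaging (MMA) of nested regressions over a grid of weights.
To correct for location bias, \cite{mt} added a common constant to the average.
They stated the optimality of the resulting MSA estimator, over continuous weights, under a condition that compares the candidate risks with the squared oracle risk.
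In this paper, we find the sharp form of that condition, and the minimax rate of the excess risk behind it.

Constants have been used in forecast combination at least since \cite{gr}, but most optimality theory concerns averages without one.
\cite{wan} and \cite{zhang} treat continuous weights, the latter when $M^2$ is negligible against the oracle risk.
\cite{peng25} gives finite sample counterparts under four moments.
For nested models and sub-Gaussian errors, \cite{ply} show that MMA attains $1+o(1)$ times the oracle risk, up to a remainder that is a power of $\log n$.
Here and below, losses are not divided by the sample size $n$.

The strongest results known to us that do cover a constant come from the aggregation of affine estimators.
Sharpening \cite{bellec}, \cite{peng26} shows, for sub-Gaussian errors, that the Mallows criterion has excess loss of order at most $M$.
For bounded means and shifts and $M>\sqrt n$, the bound is $\{n\log(eM/\sqrt n)\}^{1/2}$.
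These rates are minimax over general affine candidates.
With many models, they yield optimality of MSA only for oracle risks of larger order than $n^{1/2}$.
The condition of \cite{mt} requires the same when some candidate has risk of order $n$.

Our main contribution is an oracle inequality for MSA with leading constant one, valid for every nested design, every mean, and an unrestricted shift, together with a matching lower bound.
For bounded means, it lowers the requirement on the oracle risk from $n^{1/2}$ to $n^{1/3}$, whatever the number of models.
The lower bound shows that the logarithmic theory for MMA does not extend to MSA, nor to any other estimator that competes with the mean-shift oracle.
Even when that oracle has bounded risk, every estimator can have risk of order $n^{1/4}$.

Section~\ref{sec:setup} fixes the setup and recalls the result of \cite{mt}.
Section~\ref{sec:main} proves the oracle inequality and optimality.
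Section~\ref{sec:lower} gives the lower bounds and a comparison with MMA.

\section{Model averaging with a common constant}\label{sec:setup}

We observe $Y=\mu+\eps\in\mathbb R^n$.
The mean $\mu$ is arbitrary, so every model may be misspecified, and we treat $\mu$ and the regressors as fixed.
The errors are independent, with mean zero and common variance $\sigma^2$.
We take $\sigma$ as the unit of measurement, so that $\sigma=1$.

Model $m$ uses the first $k_m$ of a list of linearly independent regressors, where $1\le k_1<\dots<k_M\le n$, and $P_m$ is its projection matrix.
All of these may depend on $n$.
Put $k_0=0$, $P_0=0$, $P_{M+1}=I$, and $\Delta_m=P_m-P_{m-1}$.
The $\Delta_m$ are mutually orthogonal projections.
For $W$ in the simplex $H_n=\{W\in[0,1]^M:\sum_m w_m=1\}$,
\[
P(W)=\sum_{m=1}^M w_mP_m=\sum_{m=1}^M\lambda_m\Delta_m,\qquad \lambda_m=\sum_{l\ge m}w_l .
\]
Weight vectors thus correspond one to one to sequences $1=\lambda_1\ge\dots\ge\lambda_M\ge0$.
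This correspondence links nested averaging to isotonic regression \citep{bd,ckt}.

For $z=(W,\alpha)\in H_n\times\mathbb R$, the mean-shift average is $\hat\mu(z)=P(W)Y+\alpha\one$, where $\one=(1,\dots,1)^\top$.
Its loss and risk are
\[
L_n(z)=\|\hat\mu(z)-\mu\|^2,\qquad
R_n(z)=\|(I-P(W))\mu-\alpha\one\|^2+\tr P(W)^2 .
\]
Define the oracle risk and the largest risk without a shift by
\[
\xi_n=\min_{z\in H_n\times\mathbb R}R_n(z),\qquad \bar R_n=\max_{W\in H_n}R_n(W,0).
\]
Then $1\le\xi_n\le\bar R_n\le\|\mu\|^2+k_M$.

The MSA estimator minimizes $C_n(z)=\|Y-\hat\mu(z)\|^2+2\tr P(W)$, and MMA minimizes the same criterion subject to $\alpha=0$.
\cite{mt} compare MSA with the shifts in the random set
\[
K_n=\Big\{\alpha:\min_WC_n(W,\alpha)\le\min_WC_n(W,0)\Big\},
\]
which contains both zero and the selected shift.
Let $\xi_n^K$ be the infimum of $R_n$ over $H_n\times K_n$.
Their Proposition~3.1 states that the loss of MSA, divided by the infimum of $L_n$ over $H_n\times K_n$, tends to one.
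It assumes at least eight bounded error moments, $\xi_n^K\to\infty$, and $R_n(W,\alpha)/(\xi_n^K)^2\to0$ at all weights.
Since $H_n$ varies with $n$, we read the last condition along all sequences of weights.
At $\alpha=0$ it requires
\begin{equation}\label{eq:old}
\bar R_n/(\xi_n^K)^2\to0 .
\end{equation}

A one-way layout shows why the constant is more than one extra parameter.
Suppose that successive models add the indicators of groups with means $\beta_1\ge\beta_2\ge\dots>0$.
Without a shift, multiplying the average of group $j$ by a factor $\lambda$ creates the bias $(1-\lambda)\beta_j$.
With a shift $0<\alpha\le\min_j\beta_j$, the factors $1-\alpha/\beta_j$ are nonincreasing and remove the bias in all groups at once.
If the means are close to $\alpha$ in relative terms, these factors are small, and so is the variance.
The oracle then reproduces a whole monotone sequence at almost no cost, while an estimator has to learn that sequence from the data.

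\section{Mean-shift averaging under a sharp condition}\label{sec:main}

We now bound the excess risk of MSA for an arbitrary nested design.
Section~\ref{sec:lower} will show that the one-way layout is the worst case.

\subsection{Criterion}

We allow any estimate $\hat\sigma^2$ of the error variance, possibly computed from $Y$.
Let $\hat z=(\hat W,\hat\alpha)$ be a measurable minimizer over $H_n\times\mathbb R$ of
\[
C_n(z)=\|Y-\hat\mu(z)\|^2+2\hat\sigma^2\tr P(W),
\]
and put $\omega_n=k_M(\hat\sigma^2-1)^2$.
For a known variance, $\omega_n=0$ and $\hat z$ is the original MSA estimator.

Fix a minimizer $z^*=(W^*,\alpha^*)$ of the risk, with sequence $\lambda^*$.
Write $P^*=P(W^*)$ and $b^*=(I-P^*)\mu-\alpha^*\one$, so that $\xi_n=\|b^*\|^2+\tr P^{*2}$.
To each $z$ we attach
\[
h=\lambda-\lambda^*,\quad D=P(W)-P^*,\quad a=\alpha-\alpha^*,\quad g=D\mu+a\one,\quad d^2=\|g\|^2+\tr D^2 .
\]
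Then $\hat\mu(z)-\hat\mu(z^*)=g+D\eps$.
Both $R_n$ and $C_n$ are convex quadratics on a convex set.
The first order conditions at their minimizers therefore give
\begin{equation}\label{eq:convex}
R_n(z)-\xi_n\ge d^2,\qquad C_n(z^*)-C_n(\hat z)\ge\|\hat\mu(\hat z)-\hat\mu(z^*)\|^2 .
\end{equation}

\subsection{Optimality}

We assume that there is a random variable $\zeta\ge0$ such that
\begin{equation}\label{eq:mom}
\E\zeta^4\le\kappa,\qquad \Pr(|\eps_i|>t)\le\Pr(\zeta>t)\quad\text{for all } i\text{ and }t .
\end{equation}
This covers i.i.d.\ errors with four moments, and independent errors with bounded moments of some order above four.
The letter $c$ denotes positive constants that depend only on $\kappa$, which is fixed as $n$ grows.

Let $B_m=\|(P_M-P_m)\mu\|^2$ and $\ell_n=\log(1+\sqrt{k_M/\xi_n})$.
Our remainder is $\psi_n=\psi_{1n}+\psi_{2n}$, where
\[
\psi_{1n}=\min_{1\le m\le M}\Big\{m+\big(B_m\min\{1,\xi_n/m\}\big)^{1/3}\Big\},\qquad
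\psi_{2n}=\min\Big\{M,\ \ell_n+(\xi_n\ell_n^2)^{1/3}\Big\}.
\]

\begin{proposition}\label{prop:main}
Assume \eqref{eq:mom}. For every $n$, every nested design, and every $\mu$,
\begin{align}
\E L_n(\hat z)&\le\xi_n+c\,(\psi_n+\E\omega_n),\label{eq:risk}\\
\E\Big[L_n(\hat z)-\inf_zL_n(z)\Big]+\E\big[R_n(\hat z)-\xi_n\big]&\le c\,(\psi_n+\xi_n^{1/2}+\E\omega_n),\label{eq:loss}
\end{align}
and
\begin{equation}\label{eq:rate}
\psi_n\le c\min\big\{M,\ \bar R_n^{1/3},\ (\bar R_n\xi_n)^{1/4}\big\}.
\end{equation}
If $\omega_n=o_p(\xi_n)$ and
\begin{equation}\label{eq:new}
\min_{1\le m\le M}\{m+B_m^{1/3}\}+\min\{M,\log k_M\}=o(\xi_n),
\end{equation}
then
\begin{equation}\label{eq:opt}
\frac{L_n(\hat W,\hat\alpha)}{\displaystyle\inf_{W\in H_n,\ \alpha\in\mathbb R}L_n(W,\alpha)}\to1\quad\text{in probability}.
\end{equation}
In particular, \eqref{eq:new} holds if $\min\{M,\bar R_n^{1/3}\}=o(\xi_n)$, and hence if $\bar R_n/\xi_n^3\to0$.
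\end{proposition}

This contains the statement of \cite{mt}.
For a known variance, \eqref{eq:loss} gives $\xi_n\le\xi_n^K\le R_n(\hat z)=\xi_n+O_p(\bar R_n^{1/3}+\xi_n^{1/2})$.
Their conditions, including \eqref{eq:old}, therefore force $\xi_n/\xi_n^K\to1$ in probability and $\bar R_n/\xi_n^2\to0$.
Their loss ratio lies between one and the ratio in \eqref{eq:opt}.

If $\|\mu\|^2=O(n)$, it is enough that $\xi_n/n^{1/3}\to\infty$.
If $B_m=O(nm^{-2\gamma})$ uniformly in $m$, for some $\gamma>0$, it is enough that $\xi_n/n^{1/(3+2\gamma)}\to\infty$.
As for the variance, suppose that $\|\mu\|^2=O(n)$ and $k_M=o(n)$, and let $\hat\sigma^2$ be the residual mean square of model $M$ augmented by $\one$.
The squared approximation error $e_n$ of that model is at most $\min\{\xi_n,\|\mu\|^2\}$, and $\hat\sigma^2-1=O_p(e_n/n+n^{-1/2})$.
Hence $\omega_n=o_p(\xi_n)$.
We do not claim that the term $\xi_n^{1/2}$ in \eqref{eq:loss} is needed.
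It is absent from \eqref{eq:risk}, and from the sub-Gaussian loss bounds of \cite{peng26}.

The proof uses the curvature in \eqref{eq:convex} in the manner of \cite{bellec} and \cite{peng26}, and maximal inequalities for ordered processes in the tradition of \cite{kneip} and \cite{cg}.
The new difficulty is that $g=D\mu+a\one$ can be small while $D\mu$ is large.
We remove the shift by subtracting a multiple of one nonrandom vector.
What remains is described by the difference between a monotone sequence and a \emph{fixed} monotone sequence, which we control level by level.

We first decompose the loss and the criterion.
For a symmetric matrix $A$, let $Q(A)=\eps^\top A\eps-\tr A$, and note that $\E Q(A)^2\le(2+\kappa)\tr A^2$.
Define
\[
S(u)=\max_{r\le M+1}|\langle u,P_r\eps\rangle|,\qquad S'(D)=\max_{r\le M+1}|Q(P_rD)|,\qquad G=S(g)+S'(D).
\]
Each of $I$, $P(W)$ and $P^*$ is a convex combination of the $P_r$.
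So $|\langle g,A\eps\rangle|+|Q(AD)|$ is at most $G$ when $A$ is one of these three matrices, and at most $2G$ when $A=D$.
Expanding the squares,
\begin{align}
\|g+D\eps\|^2&=d^2+2\langle g,D\eps\rangle+Q(D^2)\ \ge\ d^2-4G,\label{eq:d1}\\
L_n(z)-L_n(z^*)&=R_n(z)-\xi_n+\{\|g+D\eps\|^2-d^2\}\notag\\
&\qquad+2\langle g,P^*\eps\rangle+2Q(P^*D)-2\langle b^*,D\eps\rangle,\label{eq:d2}\\
L_n(z)-L_n(z^*)&=C_n(z)-C_n(z^*)+2\langle g,\eps\rangle+2Q(D)-2(\hat\sigma^2-1)\tr D.\label{eq:d3}
\end{align}
Since $D$ has rank at most $k_M$, the last term of \eqref{eq:d3} is at most $2\omega_n^{1/2}d\le d^2/4+4\omega_n$ in absolute value.

Set $\delta=1/12$ and $T=\sup_z(G-\delta d^2)$, which is nonnegative.
At $z=\hat z$, \eqref{eq:convex}, \eqref{eq:d1} and \eqref{eq:d3} give
\begin{equation}\label{eq:up}
L_n(\hat z)-L_n(z^*)\le6G-\tfrac34d^2+4\omega_n\le6T+4\omega_n .
\end{equation}
For every $z$, \eqref{eq:convex}, \eqref{eq:d1} and \eqref{eq:d2} give
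\begin{equation}\label{eq:low}
L_n(z)-L_n(z^*)\ge R_n(z)-\xi_n-6G-4S(b^*)\ge\tfrac12\{R_n(z)-\xi_n\}-6T-4S(b^*).
\end{equation}
It thus remains to bound $T$ and $S(b^*)$. We will show the following:
\begin{description}
\item[A] $\E S(u)^4\le c\|u\|^4$ for every nonrandom vector $u$,
\item[B] $\E\sup_W\{S'(D)-\delta\tr D^2\}\le c\,\psi_{2n}$,
\item[C] $\E\sup_z\{S(g)-\delta\|g\|^2\}\le c\,\psi_{1n}$.
\end{description}

We use two classical inequalities.

\begin{theorem}\label{thm:cite}
\emph{(i) \citep{moricz}.} Let $t_0\le\dots\le t_p$, and let the random variables $Z_0,\dots,Z_p$ satisfy $\E|Z_m-Z_l|^4\le K(t_m-t_l)^2$ for all $l\le m$.
Then $\E\max_m|Z_m-Z_0|^4$ is at most an absolute constant times $K(t_p-t_0)^2$.

\emph{(ii) \citep{kingman}.} A random walk started at zero, whose i.i.d.\ steps have mean $-\eta<0$ and variance $s^2$, has expected supremum at most $s^2/(2\eta)$.
\end{theorem}

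{\it Proof of} {\bf A:} For $l\le m$, independence gives
\begin{equation}\label{eq:inc}
\E\langle u,(P_m-P_l)\eps\rangle^4\le(3+\kappa)\big(\|P_mu\|^2-\|P_lu\|^2\big)^2 .
\end{equation}
Theorem~\ref{thm:cite}(i) now gives {\bf A}.

\medskip
The other two claims rest on two lemmas.
In both, $(Z_m,t_m)$, $0\le m\le M$, is either the \emph{linear} pair $(\langle u,P_m\eps\rangle,\|P_mu\|^2)$, for a nonrandom $u$, or the \emph{quadratic} pair $(Q(P_m),k_m)$.

\begin{lemma}\label{lem:drift}
For $0\le l\le M$ and $\eta>0$, the variable $T_l(\eta)=\max_m\{|Z_m-Z_l|-\eta|t_m-t_l|\}$ satisfies $\E T_l(\eta)\le c/\eta$.
\end{lemma}

\begin{proof}
Consider first any process with $\E|Z_m-Z_{m'}|^4\le c(t_m-t_{m'})^2$ for all $m,m'$.
If $T_l(\eta)>x>0$, there are $j\ge0$ and $m$ with $|t_m-t_l|\le2^jx/\eta$ and $|Z_m-Z_l|>2^{j-1}x$.
Theorem~\ref{thm:cite}(i), applied on each side of $l$, gives
\[
\Pr\{T_l(\eta)>x\}\le c\sum_{j\ge0}\frac{(2^jx/\eta)^2}{(2^jx)^4}\le\frac{c}{\eta^2x^2}.
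\]
Integrating the minimum of this bound and one gives $c/\eta$.
By \eqref{eq:inc}, this settles the linear pair.

For the quadratic pair, we treat the off-diagonal and diagonal parts of $Q$ separately, allotting half of $\eta$ to each.
The sum $\sum_{i\ne j}A_{ij}\eps_i\eps_j$ has martingale differences $2\eps_j\sum_{i<j}A_{ij}\eps_i$.
By the inequalities of Burkholder and Minkowski, its fourth moment is at most $c(\tr A^2)^2$.
Since $\tr(P_m-P_{m'})^2=|k_m-k_{m'}|$, the first paragraph covers the off-diagonal part.

For the diagonal part, put $X_i=\eps_i^2-1$ and consider $m\ge l$; the side $m\le l$ is symmetric.
The numbers $p_{mi}=(P_m-P_l)_{ii}$ lie in $[0,1]$, are nondecreasing in $m$, and sum over $i$ to $k_m-k_l$.
With $\mathcal J_m(x)=\{i:p_{mi}>x\}$,
\[
\Big|\sum_ip_{mi}X_i\Big|-\eta(k_m-k_l)\le\int_0^1\Big\{\Big|\sum_{i\in\mathcal J_m(x)}X_i\Big|-\eta|\mathcal J_m(x)|\Big\}dx .
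\]
For each $x$, the sets $\mathcal J_m(x)$ are initial segments of one nonrandom ordering of the indices.
It therefore suffices to show, for any ordering, that $\E F(X)\le c/\eta$, where
\[
F(x_1,\dots,x_n)=\max_{0\le r\le n}\{|x_1+\dots+x_r|-\eta r\}.
\]
Let $\rho_i$ be independent random signs.
As $F$ is convex, symmetrization gives $\E F(X)\le\E F((2\rho_i\eps_i^2)_i)$.
The map $x\mapsto\E F((\rho_ix_i)_i)$ is convex and even in each coordinate, and so is nondecreasing in each $|x_i|$.
By \eqref{eq:mom}, we may then replace the $|\eps_i|$ by independent copies of $\zeta$.
Theorem~\ref{thm:cite}(ii), used once for each sign of the sum, gives $\E F(X)\le4\kappa/\eta$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\eta(\cdot)$ be positive and continuous on a compact interval $\mathcal I$, and let $\phi^\circ\in\mathcal I^M$ be nonrandom and nonincreasing.
There is a random variable $U\ge0$, with $\E U\le c\int_{\mathcal I}dx/\eta(x)$, such that for all nonincreasing $\phi\in\mathcal I^M$,
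\[
\max_{r\le M}\Big|\sum_{j\le r}(\phi_j-\phi_j^\circ)(Z_j-Z_{j-1})\Big|
\le\sum_{j=1}^M(t_j-t_{j-1})\Big|\int_{\phi_j^\circ}^{\phi_j}\eta(x)\,dx\Big|+U .
\]
\end{lemma}

\begin{proof}
Let $q(x)=\#\{j:\phi_j>x\}$, and define $q^\circ(x)$ from $\phi^\circ$ in the same way.
By monotonicity, $\phi_j>x$ exactly when $j\le q(x)$.
The sum on the left therefore equals
\[
\int_{\mathcal I}\big(Z_{\min\{q(x),r\}}-Z_{\min\{q^\circ(x),r\}}\big)dx .
\]
The two indices either coincide or both lie between $q(x)$ and $q^\circ(x)$.
So the integrand is bounded in absolute value by $\eta(x)|t_{q(x)}-t_{q^\circ(x)}|+2T_{q^\circ(x)}(\eta(x)/2)$.
The first term integrates to the sum on the right.
Let $U$ be the integral of the second, and apply Lemma~\ref{lem:drift}.
\end{proof}

{\it Proof of} {\bf B:} We have $Q(P_rD)=\sum_{j\le r}h_jQ(\Delta_j)$ for $r\le M$, and $P_{M+1}D=P_MD$.
Also, $\tr D^2=\sum_j(k_j-k_{j-1})h_j^2$. Hence
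\[
S'(D)-\delta\tr D^2\le\frac1{4\delta}\sum_{j=1}^M\frac{Q(\Delta_j)^2}{k_j-k_{j-1}},
\]
which has expectation at most $cM$.

For the other bound, apply Lemma~\ref{lem:level} to the quadratic pair, with $\phi=\lambda$, $\phi^\circ=\lambda^*$, $\mathcal I=[0,1]$, and
\[
\eta(x)=\eta_0\big(x+\sqrt{\xi_n/k_M}\big),\qquad \eta_0=\delta\min\{1,(\ell_n/\xi_n)^{1/3}\}.
\]
Then $\E U\le c\ell_n/\eta_0$.
By the Cauchy--Schwarz inequality and $\tr P^{*2}\le\xi_n$,
\begin{align*}
S'(D)-U&\le\eta_0\sum_j(k_j-k_{j-1})|h_j|\Big(\tfrac12|h_j|+\lambda_j^*+\sqrt{\xi_n/k_M}\Big)\\
&\le\tfrac12\eta_0\tr D^2+2\eta_0(\xi_n\tr D^2)^{1/2}\le\delta\tr D^2+2\eta_0^2\xi_n/\delta .
\end{align*}
Since $\ell_n/\eta_0+\eta_0^2\xi_n\le c\{\ell_n+(\xi_n\ell_n^2)^{1/3}\}$, this proves {\bf B}.

\medskip
{\it Proof of} {\bf C:} Fix $m$, and put $\Pi=P_M-P_m$, $\theta=\Pi\mu$, and $B=B_m=\|\theta\|^2$.
For all $r$ and $z$, the vector $P_r(I-\Pi)g$ lies in the span of $(I-P_M)\one$ and of $\Delta_j\mu,\Delta_j\one$, $j\le m$.
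Let $\Pi_0$ be the projection onto this span. Then
\[
S((I-\Pi)g)-\delta\|(I-\Pi)g\|^2\le\|\Pi_0\eps\|^2/(4\delta),\qquad \E\|\Pi_0\eps\|^2\le2m+1 .
\]
Write $u=\Pi g=D\theta+a\Pi\one$.
As $S$ is a seminorm and $\|g\|^2=\|(I-\Pi)g\|^2+\|u\|^2$, it remains to prove
\begin{equation}\label{eq:tail}
\E\sup_z\{S(u)-\delta\|u\|^2\}\le c\Big\{m+\big(B\min\{1,\xi_n/m\}\big)^{1/3}\Big\}.
\end{equation}
We use Lemma~\ref{lem:level} with the linear pair of $\theta$, for which $t_j-t_{j-1}=\|\Delta_j\theta\|^2$.
With $f=\phi-\phi^\circ$ and $\theta_f=\sum_jf_j\Delta_j\theta$, the left side of the lemma is $S(\theta_f)$, and
\begin{equation}\label{eq:cs}
\sum_j\|\Delta_j\theta\|^2f_j^2=\|\theta_f\|^2,\qquad \sum_j\|\Delta_j\theta\|^2|f_j|\le\sqrt B\,\|\theta_f\| .
\end{equation}

\emph{Step 1: a ball.}
Fix $s>0$ and consider the points $z$ with $\|u\|\le s$.
If $\Pi\one\ne0$, they form a compact set.
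Choose in it a nonrandom point $z^\circ$ that maximizes $|a|$, and mark its attached quantities with a circle.
Every $z$ in the set has $a=\tau a^\circ$ for some $\tau\in[-1,1]$.
If $\Pi\one=0$, take $z^\circ=z^*$ and $\tau=0$.
In both cases the shift cancels from $u-\tau u^\circ$, which equals $\theta_f$ for
\[
f=h-\tau h^\circ=\underbrace{\lambda+(1+\tau)\lambda^*+(1-\tau)\lambda^\circ}_{\phi}-\underbrace{(2\lambda^*+\lambda^\circ)}_{\phi^\circ}.
\]
Both sequences are nonincreasing with values in $[0,3]$, and $\phi^\circ$ does not depend on $z$.
Moreover, $\|\theta_f\|\le2s$.
Lemma~\ref{lem:level}, with the constant function $\eta=\delta s/(16\sqrt B)$, and \eqref{eq:cs} give
\[
S(u)\le S(u^\circ)+\delta s^2/8+U,\qquad \E U\le c\sqrt B/s .
\]
If $B=0$, this holds with $U=0$.
By {\bf A}, $\E(S(u^\circ)-\delta s^2/8)_+\le\E S(u^\circ)^4/(\delta s^2/8)^3\le cs^{-2}$.
Therefore,
\begin{equation}\label{eq:ball}
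\E\Big(\sup_{\|u\|\le s}S(u)-\delta s^2/4\Big)_+\le c\big(\sqrt B/s+s^{-2}\big).
\end{equation}

\emph{Step 2: all radii.}
For $s_0\ge1$, we use \eqref{eq:ball} with $s=2^js_0$ on the shell $s/2<\|u\|\le s$, and sum over $j\ge1$:
\begin{equation}\label{eq:peel}
\E\sup_{\|u\|>s_0}\big(S(u)-\delta\|u\|^2\big)_+\le c\big(1+\sqrt B/s_0\big).
\end{equation}
Combining this with \eqref{eq:ball} at $s=s_0=\max\{1,B^{1/6}\}$ bounds the left side of \eqref{eq:tail} by $c(1+B^{1/3})$.
This proves \eqref{eq:tail} if $m<4\xi_n$.
It also does so if $m\ge4\xi_n$ and $B\le16\xi_n$, since then $B\le4m$.

\emph{Step 3: a small oracle risk.}
Suppose now that $m\ge4\xi_n$ and $B>16\xi_n$, and put $\nu=\sqrt{\xi_n/m}\le1/2$.
By \eqref{eq:peel} with $s_0=\sqrt B$, we need only consider $\|u\|\le\sqrt B$.
For $j>m$, monotonicity gives $m\lambda_j^{*2}\le\tr P^{*2}\le\xi_n$, so $\lambda_j^*\le\nu$.
It follows that
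\[
\alpha^*\Pi\one=(I-P^*)\theta-\Pi b^*
\]
has norm at least $\sqrt B/2-\sqrt{\xi_n}\ge\sqrt B/4$.
On the other hand, $\|a\Pi\one\|\le\|u\|+\|D\theta\|\le2\sqrt B$.
Hence $a=\tau\alpha^*$ with $|\tau|\le8$, and $u+\tau\Pi b^*=\theta_f$ for
\[
f_j=h_j+\tau(1-\lambda_j^*)=\underbrace{\lambda_j+\tau+(8-\tau)\lambda_j^*}_{\phi_j}-\underbrace{9\lambda_j^*}_{\phi_j^\circ}.
\]
Both sequences are nonincreasing with values in $\mathcal I=[-8,9]$, and $\|\theta_f\|^2\le2\|u\|^2+128\xi_n$.
Apply Lemma~\ref{lem:level} with
\[
\eta(x)=\eta_1+\tfrac12\delta\operatorname{dist}(x,[0,9\nu]),\qquad \eta_1=(\nu/B)^{1/3}.
\]
Only indices $j>m$ contribute to the sum.
For them, $\phi_j^\circ\in[0,9\nu]$, so $|\int_{\phi_j^\circ}^{\phi_j}\eta|\le\eta_1|f_j|+\delta f_j^2/4$.
By \eqref{eq:cs},
\begin{align*}
S(u)&\le8S(\Pi b^*)+\eta_1\sqrt B\,\|\theta_f\|+\tfrac14\delta\|\theta_f\|^2+U\\
&\le\delta\|u\|^2+64\delta\xi_n+\eta_1^2B/\delta+8S(\Pi b^*)+U ,
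\end{align*}
where $\E U\le c\{\nu/\eta_1+\log(1+1/\eta_1)\}$.
Here $\eta_1^2B=\nu/\eta_1=(\nu^2B)^{1/3}$.
Since $1/\nu\le\sqrt m$, we also have $\log(1+1/\eta_1)\le(\nu^2B)^{1/3}+m$.
Finally, $\xi_n\le m$, and $\E S(\Pi b^*)\le c\sqrt{\xi_n}$ by {\bf A}.
This proves \eqref{eq:tail}, and minimizing over $m$ gives {\bf C}.

\medskip
{\it Proof of Proposition~\ref{prop:main}:}
By {\bf A}, {\bf B} and {\bf C}, $\E S(b^*)\le c\sqrt{\xi_n}$ and $\E T\le c\psi_n$.
Since $\E L_n(z^*)=\xi_n$, \eqref{eq:up} gives \eqref{eq:risk}.
Together, \eqref{eq:up} and \eqref{eq:low} give
\begin{equation}\label{eq:path}
\max\Big\{L_n(\hat z)-\inf_zL_n(z),\ \tfrac12\big(R_n(\hat z)-\xi_n\big)\Big\}\le12T+4S(b^*)+4\omega_n ,
\end{equation}
and hence \eqref{eq:loss}.

For \eqref{eq:rate}, note that $B_m\le\bar R_n$ and $k_M\le\bar R_n$.
The three bounds on $\psi_{1n}$ follow by taking $m=M$, $m=1$, and $m=\min\{M,\lceil(\bar R_n\xi_n)^{1/4}\rceil\}$.
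Next, $\psi_{2n}\le M$ and $\ell_n\le\log(1+\bar R_n^{1/2})\le c\bar R_n^{1/4}$.
The inequality $\ell_n^2\le k_M/\xi_n$ gives $(\xi_n\ell_n^2)^{1/3}\le\bar R_n^{1/3}$.
The third bound is smaller than the second only when $\xi_n<\bar R_n^{1/3}$, and then $(\xi_n\ell_n^2)^{1/3}\le\bar R_n^{1/9}\log^{2/3}(1+\bar R_n^{1/2})\le c\bar R_n^{1/4}$.

Condition \eqref{eq:new} implies $\xi_n\to\infty$ and, as $\ell_n\le1+\log k_M$, also $\psi_n=o(\xi_n)$.
The variable $L_n(z^*)-\xi_n=Q(P^{*2})-2\langle b^*,P^*\eps\rangle$ has second moment at most $c\xi_n$.
By \eqref{eq:low}, $\inf_zL_n(z)/\xi_n\to1$ in probability, and \eqref{eq:path} gives \eqref{eq:opt}. Q.E.D.

\section{Finite sample lower bounds}\label{sec:lower}

We now return to the one-way layout of Section~\ref{sec:setup}.
Throughout this section the errors are $N(0,1)$, the variance is known, and the constants are absolute.

\begin{proposition}\label{prop:lower}
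Let $\bar M\le n$, $V>0$ and $r\ge2$ satisfy $\Psi=\min\{\bar M,V^{1/3},(Vr)^{1/4}\}\ge800$.
There are a nested design with $M\le\bar M$ and a finite set $\Theta\subset\mathbb R^n$ such that, for every $\mu\in\Theta$,
\[
\bar R_n\le\|\mu\|^2+k_M\le V,\qquad c^{-1}\min\{\Psi,r\}\le\xi_n\le r,
\]
and every estimator $\tilde\mu=\tilde\mu(Y)$ satisfies
\begin{gather}
\max_{\mu\in\Theta}\big\{\E\|\tilde\mu-\mu\|^2-\xi_n\big\}\ge\Psi/112,\label{eq:lb1}\\
\max_{\mu\in\Theta}\Pr\Big\{\|\tilde\mu-\mu\|^2\ge4\inf_{W\in H_n,\ \alpha\in K_n}L_n(W,\alpha)\Big\}\ge1-c/\Psi.\label{eq:lb2}
\end{gather}
\end{proposition}

By \eqref{eq:risk}, \eqref{eq:rate} and \eqref{eq:lb1}, the minimax excess risk over problems with $M\le\bar M$, $\bar R_n\le V$ and $\xi_n\le r$ is of exact order $\Psi$.
MSA attains it without knowing $V$ or $r$.

The optimality condition is sharp in the same worst-case sense.
If $r_n\to\infty$ and $r_n=O(\min\{\bar M_n,V_n^{1/3}\})$, then $r_n=O(\Psi_n)$.
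So \eqref{eq:lb2} gives problems with $\xi_n\asymp r_n$ on which any given estimator fails to be asymptotically optimal, whether the shifts range over $K_n$ or over $\mathbb R$.
In particular, $\xi_n\to\infty$ alone is not enough, and neither is adding $\bar R_n=O(\xi_n^3)$ to it.

The proof perturbs a monotone sequence on a hypercube, as is standard for lower bounds in isotonic regression \citep[see, e.g.,][]{cgs}.

\medskip
{\it Proof of Proposition~\ref{prop:lower}:}
Put
\[
J=\lfloor\Psi/13\rfloor,\qquad v=\min\big\{1/8,\sqrt{r/(2J)}\big\},\qquad A=2J/v,\qquad N=\lfloor n/J\rfloor .
\]
Then $J\ge\max\{61,\Psi/14\}$.
Split the observations into $J$ groups of sizes $n_j\in\{N,N+1\}$, and let $e_j$ be the indicator of group $j$ divided by $\sqrt{n_j}$.
The regressors are $e_0,e_1,\dots,e_J$, where $e_0$ is a unit vector orthogonal to the others, and $k_m=m$ for $m\le M=J+1$.
The set $\Theta$ consists of the means that equal
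\[
\beta_j=N^{-1/2}\{A+2(J-j)+1\}+n_j^{-1/2}s_j
\]
on group $j$, for signs $s_j\in\{-1,1\}$.
The numbers $\sqrt N\beta_j$ are nonincreasing and lie in $[A,A+2J]$, where $A+2J\le4J/v$.
As $n/N\le2J$,
\[
\|\mu\|^2+k_M\le33J^3/v^2=\max\{2112J^3,\,66J^4/r\}\le V .
\]

Let $z^\dagger$ have shift $\alpha^\dagger=A/\sqrt N$ and factors $\lambda_{j+1}=1-\alpha^\dagger/\beta_j$, $1\le j\le J$.
These factors are nonincreasing and lie in $[0,v]$, and $\hat\mu(z^\dagger)$ is unbiased.
Hence $\xi_n\le1+Jv^2\le\min\{r,1+J/64\}$.
For a bound in the other direction, we minimize the risk over each factor separately, without constraints:
\[
\xi_n\ge\min_\alpha\sum_{j=1}^J\frac{n_j(\beta_j-\alpha)^2}{n_j\beta_j^2+1}\ge\frac{v^2}{33J^2}\min_\alpha\sum_{j=1}^JN(\beta_j-\alpha)^2 .
\]
The numbers $\sqrt N\beta_j$ are within one of an arithmetic progression with step two, so their standard deviation is at least $\sqrt{(J^2-1)/3}-1\ge J/4$.
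Thus $\xi_n\ge Jv^2/528\ge c^{-1}\min\{\Psi,r\}$.

Now draw the signs independently and uniformly.
Write $\langle e_j,\mu\rangle=\gamma_j+s_j$, where $\gamma_j$ is known, and $Y_j'=\langle e_j,Y\rangle$.
Let $\tilde s_j\in\{-1,1\}$ be the sign of $\langle e_j,\tilde\mu\rangle-\gamma_j$, with ties broken arbitrarily.
Then $\|\tilde\mu-\mu\|^2\ge\#\{j:\tilde s_j\ne s_j\}$.
Given $Y$, the $s_j$ are independent, and the sign of $Y_j'-\gamma_j$ minimizes each conditional error probability.
The count is therefore stochastically at least a binomial variable with $J$ trials and success probability $\Pr\{N(0,1)>1\}>0.158$.
Averaged over the signs, the excess risk is at least $0.158J-1-J/64\ge J/8$, which proves \eqref{eq:lb1}.
By Chebyshev's inequality, there is also a $\mu\in\Theta$ at which $\|\tilde\mu-\mu\|^2\ge J/8$ with probability at least $1-c/J$.

Let $Z_j=\langle e_j,\eps\rangle$.
With probability at least $1-c/J$, we have $\sum_{j\ge1}Z_j^2\le3J/2$ and $Z_0^2\le J/128$.
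On this event, $L_n(z^\dagger)\le Z_0^2+v^2\sum_{j\ge1}Z_j^2\le J/32$, and $Y_j'\ge A-\sqrt{3J/2}\ge8J$ for $j\ge1$.
Writing $C_0=\|(I-P_M)Y\|^2+2$, we have for every $W$
\[
C_n(W,0)-C_0\ge\sum_{j=1}^J\big\{2-(Y_j')^{-2}\big\}\ge2J-1\ge\sum_{j=1}^JZ_j^2+2Jv\ge C_n(z^\dagger)-C_0 .
\]
So $\alpha^\dagger\in K_n$ on the event, and \eqref{eq:lb2} follows. Q.E.D.

\medskip
Finally, we compare MSA with MMA, which was the motivation of \cite{mt}.
Let $\xi_n^0=\min_WR_n(W,0)$, and suppose that $\psi_n=o(\xi_n^0)$.
By \eqref{eq:low}, $\inf_WL_n(W,0)\ge\{1/2-o_p(1)\}\xi_n^0$, and \eqref{eq:path} then gives
\[
L_n(\hat z)\le\{1+o_p(1)\}\inf_WL_n(W,0).
\]
For bounded means, MSA is thus asymptotically no worse than MMA whenever $\xi_n^0/n^{1/3}\to\infty$.
At the order $n^{1/3}$, the ranking can be reversed.

\begin{proposition}\label{prop:twice}
There is a sequence of one-way layouts, with $\max_i|\mu_i|\le1.01$ and $M\asymp n^{1/3}$, on which, with probability tending to one, the loss of MMA is of order $n^{1/3}$ and the loss of MSA is more than twice as large.
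\end{proposition}

{\it Proof:}
Let $J\to\infty$ through multiples of four, and let $\Lambda$ be a fixed integer chosen below.
Groups $j=1,\dots,J$ have size $N=\Lambda^2J^2$ and means $\beta_j=1+(J-j)/(100J)$.
A further group, numbered zero, has size $n_0=3J/4$ and mean $-2/5$.
The first regressor is orthogonal to all group indicators, and successive models add the indicators of groups $1,\dots,J$.
For $j\ge1$, the group averages are $\bar y_j=\beta_j+Z_j/\sqrt N$, with $Z_j$ independent $N(0,1)$.
Up to an additive term free of $(W,\alpha)$, the criterion is
\[
n_0(\bar y_0-\alpha)^2+\sum_{j=1}^J\Big[N\{(1-\lambda_{j+1})\bar y_j-\alpha\}^2+2\lambda_{j+1}\Big].
\]

Let $x$ be the distance from the MMA fit to $P_MY$.
Comparing the criterion at the MMA weights with its value at model $M$ gives
\[
x^2\le2\sum_j(1-\lambda_{j+1})\le2x\Big\{\sum_j(N\bar y_j^2)^{-1}\Big\}^{1/2},
\]
so $x=o_p(1)$.
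The loss of MMA is therefore $J+(2/5)^2n_0+o_p(J)=1.12J+o_p(J)$.

For MSA, first minimize over $\alpha$ and $\lambda_2,\dots,\lambda_M$ without constraints.
Apart from the term $P_1Y$, the resulting fit $\check\mu$ equals $\bar y_j-(N\bar y_j)^{-1}$ on group $j\ge1$, and on group zero it equals
\[
\check\alpha=\bar y_0+n_0^{-1}\sum_{j=1}^J\bar y_j^{-1}=-\tfrac25+\tfrac43p_J+o_p(1),\qquad p_J=J^{-1}\sum_{j=1}^J\beta_j^{-1}\in[0.99,1].
\]
Thus $\|\check\mu-\mu\|^2=(1+\tfrac43p_J^2)J+o_p(J)$.
With probability tending to one, this is at least $2.306J$, and $\check\alpha\in[0.9,0.95]$.
The criterion at $z$ exceeds its unconstrained minimum by exactly $\|\hat\mu(z)-\check\mu\|^2$, so the MSA fit is the feasible fit nearest to $\check\mu$.

Let $\tilde Z_j$ be $Z_j$ clipped to $[-\Lambda/200,\Lambda/200]$, and choose $\Lambda$ so that $\E(Z_j-\tilde Z_j)^2<10^{-4}$.
The numbers $\tilde y_j=\beta_j+\tilde Z_j/\sqrt N$ are nonincreasing and exceed $0.99$.
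When $\check\alpha\in[0.9,0.95]$, the shift $\check\alpha$ and the factors $\lambda_{j+1}=1-\check\alpha/\tilde y_j$ are therefore feasible.
Apart from $P_1Y$, their fit on group $j\ge1$ is $\bar y_j-\check\alpha(\bar y_j-\tilde y_j)/\tilde y_j$.
Its distance from $\check\mu$ is thus at most $\{\sum_j(Z_j-\tilde Z_j)^2\}^{1/2}+o_p(1)$.
By the law of large numbers, with probability tending to one,
\[
L_n(\hat z)\ge(\sqrt{2.306}-0.01)^2J>2.27J .
\]
Since $2.27>2\times1.12$ and $J\asymp n^{1/3}$, the claim follows. Q.E.D.

\end{document}
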